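# A SHORT PROOF OF THE CONVERGENCE RATES OF BAMS-LP IN A WAVELET-DOMAIN MODEL FOR THE LOG-SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pensky, Vidakovic and De Canditiis (2007) bounded the risk of their Bayesian wavelet estimator, BAMS-LP, over Besov balls $B^r_{p,q}$. We derive their theorem from three elementary inequalities for a scalar posterior mean, with no asymptotic expansions. We keep their wavelet-domain error model, their range of $r$, and their tuning of the prior to $r$ and $p$. With $T$ frequencies, the proof gives the rate $T^{-2r/(2r+1)}$ for $p\ge2$, with no logarithmic loss. For $1\le p<2$ the loss is of exact order $(\ln T)^{1-p/2}$, smaller than the published one, provided the prior odds at intermediate levels grow at most polynomially. The original proof uses this proviso although its statement omits it, and we show that some such bound is necessary.

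*Key words and phrases:* Besov space, Fisher information, log-spectral density, posterior mean, wavelets.

## 1. Introduction

Taking the logarithm of the periodogram turns spectral estimation into an approximate regression problem with skewed errors (Wahba (1980)). Moulin (1994) and Gao (1997) treated this problem by wavelet thresholding. Pensky, Vidakovic and De Canditiis (2007), hereafter PVD, modeled the error in each wavelet coefficient as a mixture of normal and log-chi-square laws, and estimated the coefficient by a posterior mean. Their Theorem 1 states that in this model, for suitably tuned priors, the Besov risk is within a logarithmic factor of $T^{-2r/(2r+1)}$. This is the Gaussian minimax rate of Donoho and Johnstone (1998).

The proof in PVD expands the posterior integrals in several regimes and divides the risk into some twenty terms. We know of no other proof. The closest related work is Pensky (2006), which uses the same prior scales and similar expansions for symmetric likelihoods. For normal errors, Abramovich, Amato and Angelini (2004) study mixtures of a point mass and a normal prior, and Johnstone and Silverman (2004, 2005) study heavy-tailed priors with estimated weights.

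The main step of our proof is the following. The root mean square of the Bayes rule, as a function of the true parameter $t$, differs from its value at zero by at most $C|t|$. Averaged over the prior, the mean square of the rule is at most the prior variance. Hence the risk at every $t$ is bounded by a multiple of $t^2$ plus the prior variance. This settles all fine levels at once, whether or not their errors are normal. Two direct estimates of the posterior weight of the point mass handle the other levels, and it remains only to sum geometric series.

Several ingredients are borrowed. The ranges of levels come from Pensky (2006) and PVD. Factoring the posterior mean and bounding its shrinkage follows Johnstone and Silverman (2004, 2005). Comparing a coordinate's risk with a truncated square goes back to Donoho and Johnstone (1994). Controlling square roots of densities by Fisher information is classical (Ibragimov and Has'minskii (1981)), as is comparing risks at two parameter values (Brown and Low (1996)). Our contribution is their combination with the averaging step above.

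Section 2 fixes the model and Section 3 states the results. The proofs, in the Appendix, rely on no result from these papers.

## 2. Bayesian Model

### 2.1. Likelihood

Let $g$ be the log-spectral density on $[0,\pi]$. Denote by $\theta_0$ and $\theta_{jk}$, $j\ge0$, $0\le k<2^j$, its coefficients in an orthonormal wavelet basis. With $T=2^J$ frequencies, the empirical coefficients are modeled as

$$
d_{jk}=\theta_{jk}+T^{-1/2}\varepsilon_{jk},\qquad \varepsilon_{jk}\sim\zeta_j=(1-\lambda_j)\eta+\lambda_j\mu,\qquad 0\le j<J. \tag{2.1}
$$

Here $0\le\lambda_j\le1$, $\eta$ is the $N(0,\sigma^2)$ density with $\sigma^2=\pi^2/6$, and $\mu(x)=\gamma^*\exp(x-\gamma^*e^x)$, where $-\ln\gamma^*$ is Euler's constant. Both densities have mean zero and variance $\sigma^2$. The empirical scaling coefficient $d_0$ satisfies $E(d_0-\theta_0)^2=\sigma^2/T$.

We take (2.1) as exact, as PVD do in proving their theorem (see their Lemma 3 and formula (6.12)). Only the marginal laws of the errors are used.

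### 2.2. Prior and Bayes rule

A priori, $\theta_{jk}$ is zero with probability $\pi_j$ and otherwise has density $\nu_j\xi(\nu_j\,\cdot)$. The density $\xi$ is even and nonincreasing on $[0,\infty)$. Put $\beta_j=\pi_j/(1-\pi_j)$ and $\tau_j=\nu_j/\sqrt T$.

Multiply (2.1) by $\sqrt T$ and drop the indices. We then observe $t+\varepsilon$ with $\varepsilon\sim\zeta$, and the continuous part of the prior has density $\xi_\tau(u)=\tau\xi(\tau u)$. Define

$$
m(x)=\int\zeta(x-u)\xi_\tau(u)\,du,\qquad h_1(x)=\frac1{m(x)}\int u\,\zeta(x-u)\xi_\tau(u)\,du.
$$

The posterior mean is

$$
h(x)=w(x)h_1(x),\qquad w(x)=\frac{m(x)}{m(x)+\beta\zeta(x)}, \tag{2.2}
$$

with $w=0$ if $\beta=\infty$.

The BAMS-LP estimator $\hat g$ has coefficients $\hat\theta_0=d_0$ and $\hat\theta_{jk}=T^{-1/2}h(\sqrt T\,d_{jk})$ for $j<J$, where $h$ is computed from $(\lambda_j,\tau_j,\beta_j)$. For $j\ge J$, $\hat\theta_{jk}=0$. This is the rule (2.12) of PVD after a change of scale.

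## 3. Convergence Rates for the BAMS-LP Estimator

For $1\le p,q\le\infty$ and $A>0$, the Besov ball $B^r_{p,q}(A)$ is defined by

$$
\theta_0^2+\Big\|\big(2^{j(r+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q\le A. \tag{3.1}
$$

Let $R_T$ be the supremum of $E\|\hat g-g\|^2_{L^2[0,\pi]}$ over this ball. Write

$$
p^*=\min(p,2),\qquad \Delta=\frac1{p^*}-\frac12,\qquad s=r-\Delta,
$$

$$
N=T^{1/(2r+1)},\qquad j_0=\log_2N,\qquad j_1=\frac rs\,j_0 .
$$

The cut points $j_0$ and $j_1$ need not be integers, and they coincide when $p\ge2$.

As in PVD, we require $r>r^*=\big(\Delta+\sqrt{\Delta^2+2\Delta}\big)/2$. This gives $s>0$ and $2rs>\Delta$, so $(2r+1)s>r$ and $j_1<J$. PVD take $\lambda_j=0$ for $j\le(J+j_1)/2$. We need this only for $j\le j_1$.

### 3.1. Assumptions and results

Let $K$ be a constant independent of $j$ and $T$. The conditions on $\xi$ are

$$
K^{-1}e^{-Ky^2}\le\xi(y)\le K,\qquad \int y^2\xi(y)\,dy\le K, \tag{C1}
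$$

$$
|h_1(x)-x|\le K\tau^2|x|\quad\text{when }\zeta=\eta,\ \ \tau\le1/K,\ \ \tau|x|\ge K. \tag{C2}
$$

Condition (C2) is used only at the values $\tau=\tau_j$. The conditions on the hyperparameters are

$$
\nu_j^2=\begin{cases}2^{(2r+1-\Delta)j},& j\le j_0,\\ 2^{(2s+1-2\Delta/r)j},& j_0<j\le j_1,\\ 2^{(2r+1)j},& j>j_1,\end{cases} \tag{C3}
$$

$$
\beta_j^2\le K\,2^{(4r+1-3\Delta)j}N^{-(4r+1)}\quad(j\le j_0),\qquad \beta_j\ge K^{-1}N^{\Delta/s}\quad(j_0<j\le j_1). \tag{C4}
$$

All four follow from the hypotheses of PVD (Remark 1). Finally, put

$$
L_T=\ln\Big(T+\max_{j_0<j\le j_1}\beta_j\Big),
$$

where an empty maximum is zero.

**Theorem 1.** *Let $r>r^*$. Assume model (2.1) with $\lambda_j=0$ for $j\le j_1$, and conditions (C1)–(C4). Then*

$$
R_T\le C\,T^{-2r/(2r+1)}L_T^{\,1-p^*/2}, \tag{3.2}
$$

*where $C$ depends only on $r,p,A$ and $K$. In particular, $R_T=O(T^{-2r/(2r+1)})$ if $p\ge2$. If $1\le p<2$ and*

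$$
\max_{j_0<j\le j_1}\ln\beta_j=O(\ln T), \tag{C5}
$$

*then $R_T=O\big(T^{-2r/(2r+1)}(\ln T)^{1-p/2}\big)$.*

**Corollary 1.** *Conditions (C1) and (C2) hold, for some $K$, if $\xi$ is a centered normal density, a double-exponential density, or a $t$ density with more than two degrees of freedom. Under its remaining assumptions, Theorem 1 therefore applies to these priors.*

The next result explains the role of (C5). It is not needed for Theorem 1.

**Theorem 2.** *Under the assumptions for (3.2), let $1\le p<2$ and $j^+=\lfloor j_0\rfloor+1$. Suppose that $\ell_T\to\infty$ and $\ell_T\le\min(\ln\beta_{j^+},N)$. Then, for some $c>0$ and all large $T$,*

$$
R_T\ge c\,T^{-2r/(2r+1)}\ell_T^{\,1-p/2}.
$$

By (C4), a small multiple of $\ln T$ is an admissible $\ell_T$. Thus, under (C5), Theorem 1 gives the exact order of $R_T$ for $p<2$.

**Remark 1.** In this remark, numbered formulas are those of PVD.

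- Their (3.6) and finite fourth moment imply (C1).
- Their (3.7) is (C2) written with limits. Indeed, if (C2) failed for every $K$, violating pairs $(\tau,x)$ for $K=1,2,\ldots$ would form a sequence contradicting (3.7).
- Their (3.12) is (C3), with $j_1$ denoted by $j_0^*$.
- Their (3.13) is the first half of (C4). Their (3.14) reads $\beta_j^{-1}=O(N^{-(\Delta+\epsilon)/s})$ for some $\epsilon>0$, and implies the second half.

We do not use their (3.5), (3.8) or (3.9).

For $p\ge2$, PVD obtain the factor $(\ln T)^{1/(2r+1)}$ and remove it under (3.9). Theorem 1 removes it without that condition. For $p<2$ their factor is $(\ln T)^{2r/(2r+1)}$. Ours is smaller, since $1-p/2<2r/(2r+1)$ is equivalent to $s>0$.

**Remark 2.** The printed hypotheses of PVD bound the intermediate odds only from below. Their proof uses (C5) just after their (6.40), where $\ln(\sqrt T\beta_j/\nu_j)$ is taken to be of order $\ln T$.

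With no upper bound on these odds, the statement is false for $p<2$. Take $\xi(y)=e^{-|y|}/2$, $\beta_j=0$ for $j\le j_0$, and $\beta_j=e^N$ for $j>j_0$. The printed hypotheses hold. In particular, their (3.7) follows from Corollary 1, and their (3.8) follows because $m(x)/\xi_\tau(x)$ lies between $Ee^{-\tau|\varepsilon|}$ and $Ee^{\tau|\varepsilon|}$. Yet Theorem 2 with $\ell_T=N$ shows a loss of a power of $T$.

Theorem 1 therefore contains the theorem of PVD as printed for $p\ge2$, and with its tacit condition restored for $p<2$. The bound (3.2) holds under the printed hypotheses alone.

## 4. Conclusions

Within model (2.1), the rates of BAMS-LP follow from three scalar facts: the rule grows at most linearly, its risk is small at small signals when the prior is concentrated, and its shrinkage is limited under normal errors. As in PVD, the prior depends on $r$ and $p$. We make no claim about adaptation, or about the error made in replacing the law of an actual log-periodogram by (2.1).

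## Appendix: Proofs

The three lemmas concern the scalar problem of Section 2.2 under (C1). Write

$$
\rho(t)=E\{h(t+\varepsilon)-t\}^2 .
$$

In the lemmas, $C$ denotes constants that depend only on $K$, and not on $\lambda,\tau,\beta,x$ or $t$. Increasing $K$ preserves all the conditions, so we assume $K\ge8\sigma^2$.

Let $c_0=\min\big(\int_{-1}^1\eta,\int_{-1}^1\mu\big)>0$. Since $m(x)=E\xi_\tau(x-\varepsilon)$ and $P(|\varepsilon|\le1)\ge c_0$, monotonicity of $\xi$ gives

$$
c_0\,\xi_\tau(|x|+1)\le m(x)\le K\tau. \tag{A.1}
$$

For even unimodal likelihoods, $|h_1(x)|\le|x|$ (Pensky (2006, Lemma 1)). The following substitute allows skewed errors.

**Lemma 1.** *For all $x$,*

$$
|h(x)|\le|h_1(x)|\le\frac1{m(x)}\int|u|\,\zeta(x-u)\xi_\tau(u)\,du\le|x|+C.
$$

**Proof of Lemma 1.** Only the last inequality needs proof. Considering $|u|\le|x|+1$ and $|u|>|x|+1$ in turn, we see that

$$
|u|\,\xi_\tau(u)\le(|x|+1)\,\xi_\tau(u)+|x-u|\,\xi_\tau(|x|+1).
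$$

Integrate against $\zeta(x-u)/m(x)$. By (A.1) and $E|\varepsilon|\le\sigma$, the result is at most $|x|+1+\sigma/c_0$. ∎

**Lemma 2.** *For all $t$,*

$$
\rho(t)\le C\big(t^2+\min\{\tau^{-2},(\tau/\beta)^{2/3}\}\big).
$$

**Proof of Lemma 2.** Put $\phi=\sqrt\zeta$ and

$$
F(t)=\{Eh^2(t+\varepsilon)\}^{1/2}=\|h\,\phi(\cdot-t)\|,
$$

the norm being that of $L^2(\mathbb R)$. We claim that

$$
|F(t)-F(0)|\le C|t|. \tag{A.2}
$$

For $|t|>1$ this holds because $F(t)\le C(1+|t|)$ and $F(0)\le C$, by Lemma 1. For $|t|\le1$, write $\phi(x)-\phi(x-t)=\int_0^t\phi'(x-v)\,dv$. Minkowski's inequality and Lemma 1 give

$$
|F(t)-F(0)|\le|t|\sup_{|v|\le1}\|h(\cdot+v)\,\phi'\|\le C|t|\Big\{\int(1+x^2)\,\phi'(x)^2\,dx\Big\}^{1/2}.
$$

The last integral is bounded uniformly in $\lambda$, since by the Cauchy–Schwarz inequality

$$
4(\phi')^2=\frac{(\zeta')^2}{\zeta}\le(1-\lambda)\frac{(\eta')^2}{\eta}+\lambda\frac{(\mu')^2}{\mu}\le\frac{x^2}{\sigma^4}\,\eta+(1-\gamma^*e^x)^2\mu .
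$$

This proves (A.2). Consequently $\rho(t)\le2t^2+2F(t)^2\le C\{t^2+F(0)^2\}$, and it remains to bound $F(0)^2$ in two ways.

First, draw $U$ from the prior, independently of $\varepsilon$. Then $h(U+\varepsilon)=E(U\mid U+\varepsilon)$, so Jensen's inequality gives $EF(U)^2=Eh^2(U+\varepsilon)\le EU^2$. By (A.2), $F(0)\le F(U)+C|U|$. Squaring and averaging,

$$
F(0)^2\le C\,EU^2\le C\tau^{-2}.
$$

Second, (2.2) and (A.1) give $w^2\le w^{2/3}\le\{K\tau/(\beta\zeta)\}^{2/3}$. By Lemma 1 and $\zeta\le\eta+\mu$,

$$
F(0)^2=\int w^2h_1^2\,\zeta\le C(\tau/\beta)^{2/3}\int(1+x^2)\,\zeta(x)^{1/3}\,dx\le C(\tau/\beta)^{2/3}.\qquad∎
$$

**Lemma 3.** *If $\zeta=\eta$ and (C2) holds, then for all $t$,*

$$
\rho(t)\le C\{\ln(e+\beta/\tau)+\tau^4t^2\}.
$$

**Proof of Lemma 3.** If $\tau>1/K$, the bound $\rho(t)\le C(1+t^2)$ from Lemma 1 suffices. So let $\tau\le1/K$, and put $\ell=\ln(e+\beta/\tau)$. By (2.2),

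$$
|h(x)-x|\le|h_1(x)-x|+\{1-w(x)\}|x|.
$$

When $\tau|x|\ge K$, the first term is at most $K\tau^2|x|$ by (C2). When $\tau|x|<K$, (A.1) and (C1) give

$$
|h_1(x)-x|\le\frac{E\{|\varepsilon|\,\xi_\tau(x-\varepsilon)\}}{m(x)}\le\frac{K\sigma}{c_0\,\xi(K+1)}\le C.
$$

When $x^2\le8\sigma^2\ell$, the second term is at most $C\sqrt\ell$. For larger $|x|$ we use (A.1), (C1) and $K\tau^2(|x|+1)^2\le(x^2+1)/(4\sigma^2)$:

$$
\{1-w(x)\}|x|\le\frac{\beta\eta(x)}{m(x)}\,|x|\le C|x|\,e^{\ell-x^2/(4\sigma^2)}\le C|x|\,e^{-x^2/(8\sigma^2)}\le C.
$$

Thus $|h(x)-x|\le C(\sqrt\ell+\tau^2|x|)$ for all $x$. It follows that $|h(t+\varepsilon)-t|\le C(\sqrt\ell+|\varepsilon|+\tau^2|t|)$. Square and take expectations. ∎

**Proof of Theorem 1.** Constants may now depend also on $r,p$ and $A$. Put $t_{jk}=\sqrt T\,\theta_{jk}$ and $S_j=T\sum_kE(\hat\theta_{jk}-\theta_{jk})^2$. For $j<J$, $S_j$ is the sum of the scalar risks $\rho(t_{jk})$ at level $j$. By Parseval's identity,

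$$
T\,E\|\hat g-g\|^2=\sigma^2+\sum_{j\ge0}S_j .
$$

Since $N/T=T^{-2r/(2r+1)}$, we must show that $\sum_jS_j\le CNL_T^{1-p^*/2}$.

Introduce the increasing geometric sequences

$$
a_j=2^j/N,\qquad b_j=2^{sj/r}/N\le a_j,
$$

which cross the value one at $j_0$ and $j_1$, respectively. From (3.1), with Hölder's inequality when $p>2$, we have $\|\theta_{j\cdot}\|_2\le\|\theta_{j\cdot}\|_{p^*}\le A2^{-sj}$. As $T=N^{2r+1}$, this yields

$$
\sum_kt_{jk}^2\le A^2T2^{-2sj}=A^2Nb_j^{-2r},\qquad \sum_k|t_{jk}|^p\le A^pNa_j^{-sp}\quad\text{if }p<2. \tag{A.3}
$$

*Low levels, $j\le j_0$.* By (C3) and (C4), $(\beta_j/\tau_j)^2\le Kb_j^{2r}\le K$ and $\tau_j^4\,T2^{-2sj}=Na_j^{2r+2}$. Lemma 3 gives

$$
S_j\le C\big(2^j+Na_j^{2r+2}\big)\le CNa_j. \tag{A.4}
$$

*High levels, $j>j_1$.* By (C3), $2^j\tau_j^{-2}=Na_j^{-2r}\le Nb_j^{-2r}$. Lemma 2 gives

$$
S_j\le C\Big(\sum_kt_{jk}^2+2^j\tau_j^{-2}\Big)\le CNb_j^{-2r}. \tag{A.5}
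$$

The same final bound holds for $j\ge J$, where $S_j=\sum_kt_{jk}^2$.

*Intermediate levels, $j_0<j\le j_1$.* These occur only for $p<2$. Conditions (C3) and (C4) give

$$
\tau_j^2=2^{-\Delta j/r}\,b_j^{2r+1},\qquad \beta_j\ge K^{-1}2^{\Delta j/r}. \tag{A.6}
$$

Since $1/N\le b_j\le1$ and $1\le2^{\Delta j/r}\le T$, we have $1/T\le\tau_j\le1$. Hence $\ln(e+\beta_j/\tau_j)\le2L_T$. Using Lemma 2 if $t^2\le L_T$ and Lemma 3 otherwise, we obtain

$$
\rho(t)\le C\big\{\min(t^2,L_T)+\tau_j^4t^2+(\tau_j/\beta_j)^{2/3}\big\}.
$$

Here $\min(t^2,L_T)\le L_T^{1-p/2}|t|^p$, while (A.3) and (A.6) give

$$
\tau_j^4\sum_kt_{jk}^2\le A^2Nb_j^{2r+2},\qquad 2^j(\tau_j/\beta_j)^{2/3}\le C\,2^{j-\Delta j/r}=CNb_j .
$$

Summing over $k$,

$$
S_j\le CN\big(L_T^{1-p/2}a_j^{-sp}+b_j\big). \tag{A.7}
$$

Each of the sequences $a_j$, $b_j^{-2r}$, $a_j^{-sp}$ and $b_j$ in (A.4), (A.5) and (A.7) is geometric with a fixed ratio different from one. Each is at most one on the range where it is used. Their sums are therefore bounded independently of $T$, which proves (3.2). Under (C5), $L_T=O(\ln T)$. ∎

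**Proof of Corollary 1.** Condition (C1) is immediate. Each listed density is absolutely continuous, with $|\xi'(y)|\le C(1+|y|)\xi(y)$ almost everywhere. For $\zeta=\eta$, integration by parts (Tweedie's formula; see Efron (2011)) and Lemma 1 give

$$
|h_1(x)-x|=\frac{\sigma^2}{m(x)}\Big|\int\eta(x-u)\,\xi_\tau'(u)\,du\Big|\le C\tau\{1+\tau(|x|+C)\}.
$$

When $\tau\le1\le\tau|x|$, the right side is at most $C\tau^2|x|$. So (C2) holds for large $K$. ∎

**Proof of Theorem 2.** Write $j=j^+$ and $\ell=\ell_T$, and let $T$ be large. Since $j_1-j_0\to\infty$, level $j$ is intermediate, so $\zeta_j=\eta$ and $\tau_j\le1$.

Put $t=\sigma\sqrt\ell/2$. For $|x|\le2t$, (A.1) and $\beta_j\ge e^\ell$ give $w(x)\le K/\{\beta_j\eta(x)\}\le Ce^{-\ell/2}$. By Lemma 1, $|h(x)|\le t/2$ for these $x$. Therefore

$$
\rho(t)\ge\frac{t^2}4\,P(|\varepsilon|\le t)\ge\frac{t^2}8 .
$$

Let $M=\lfloor A^pNa_j^{-sp}t^{-p}\rfloor$. We have $1<a_j\le2$, $t\to\infty$, and $Nt^{-p}\to\infty$, the last because $\ell\le N$. Hence $cNt^{-p}\le M\le2^j$ for some $c>0$.

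Take $g$ with $M$ coefficients at level $j$ equal to $t/\sqrt T$ and all other coefficients zero. Then $2^{sj}M^{1/p}t/\sqrt T\le A$, so $g\in B^r_{p,q}(A)$. It follows that

$$
TR_T\ge M\rho(t)\ge\frac c8\,Nt^{2-p},
$$

which is the assertion. ∎

## References

Abramovich, F., Amato, U. and Angelini, C. (2004). On optimality of Bayesian wavelet estimators. *Scand. J. Statist.* **31**, 217-234.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106**, 1602-1614.

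Gao, H.-Y. (1997). Choice of thresholds for wavelet shrinkage estimate of the spectrum. *J. Time Ser. Anal.* **18**, 231-251.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer-Verlag, New York.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32**, 1594-1649.

Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33**, 1700-1752.

Moulin, P. (1994). Wavelet thresholding techniques for power spectrum estimation. *IEEE Trans. Signal Process.* **42**, 3126-3136.

Pensky, M. (2006). Frequentist optimality of Bayesian wavelet shrinkage rules for Gaussian and non-Gaussian noise. *Ann. Statist.* **34**, 769-807.

Pensky, M., Vidakovic, B. and De Canditiis, D. (2007). Bayesian decision theoretic scale-adaptive estimation of a log-spectral density. *Statist. Sinica* **17**, 635-666.

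Wahba, G. (1980). Automatic smoothing of the log periodogram. *J. Amer. Statist. Assoc.* **75**, 122-132.
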